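\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{standingassumption}[theorem]{Standing Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title[Closed Forms for the Davis and Norman Problem]{When Does the Davis and Norman Problem \linebreak Have a Closed-Form Solution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the consumption problem with proportional transaction costs of Davis and Norman [\emph{Math.\ Oper.\ Res.}, 15, 1990] can be solved in closed form. We allow any constant relative risk aversion $R$ and assume a positive impatience rate $\delta$, a finite frictionless value, a Merton proportion in $(0,1)$, and a small spread. A closed form exists if and only if $e^{-\delta t}S_t^{1-R}$ is a martingale, where $S$ is the stock price, and we then give the solution. For all other parameters, and hence always for logarithmic utility, the value function cannot be expressed, even implicitly, through solutions of linear differential equations with polynomial coefficients. Nor does it satisfy an algebraic differential equation with respect to the spread. For logarithmic utility and almost all parameters, we also prove that the fractional Taylor series of the no-trade boundaries found by Gerhold, Muhle-Karbe, and Schachermayer [\emph{Stochastics}, 84, 2012] satisfy no algebraic differential equation.
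\end{abstract}

\maketitle

\section{Introduction}

Merton \cite{merton} solved the infinite-horizon consumption problem in the Black-Scholes model explicitly, for logarithmic and power utility. With proportional transaction costs, his constant fraction $\theta$ of wealth in stocks is replaced by a \emph{no-trade region} $[\underline\theta,\overline\theta]$. This was found by Magill and Constantinides \cite{mc} and proved by Davis and Norman \cite{dn} and by Shreve and Soner \cite{ss}.

If consumption is removed and a long-run growth rate is maximized, the problem remains explicitly solvable, see Taksar, Klass, and Assaf \cite{tka} and Dumas and Luciano \cite{dl}. With consumption, all treatments stop at a free boundary problem for a nonlinear ODE. This holds for the shadow price constructions of \cite{kmk,hp,csz} as well as for the first-order equation of Hobson, Tse, and Zhu \cite{htz}.

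One therefore expands in the spread $\lambda$. Jane\v{c}ek and Shreve \cite{js} obtained the leading terms. Gerhold, Muhle-Karbe, and Schachermayer \cite{gms} obtained convergent series in $\lambda^{1/3}$ for logarithmic utility, and Choi \cite{choi} did so for power utility. Both \cite[Section 5]{gms} and \cite[Section 1]{choi} introduce their expansions by pointing to the lack of an explicit solution. To our knowledge, it has remained open whether such a solution does not exist or has merely not been found.

In the present article we decide this question. We assume that $\delta>0$, $0<\theta<1$, that the frictionless value is finite, and that $\lambda$ is small. Then the problem has a closed-form solution \emph{exactly} when the impatience rate $\delta$, the risk aversion $R$, the drift $\mu$, and the volatility $\sigma$ satisfy
\begin{equation}\label{eq:crit}
\delta=(R-1)\Big(\frac{R\sigma^2}{2}-\mu\Big).
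\end{equation}
This says that $e^{-\delta t}S_t^{1-R}$ is a martingale. Under \eqref{eq:crit}, optimal consumption is an elementary function of the holdings, and the value function is an incomplete beta function. We have not seen this solution in the literature. For \emph{every} other choice of parameters, no finite system of equations built from exponentials, logarithms, powers, Bessel, hypergeometric, or other holonomic functions describes the value function. Moreover, like the Gamma function in H\"older's theorem, it satisfies no algebraic differential equation in $\lambda$. We prove the last property also for the boundaries $\underline\theta$ and $\overline\theta$ themselves, but there only for almost all parameters. Leveraged positions, $\theta\ge1$, are not treated.

The proof reduces the problem to a quadratic vector field in the plane. A closed form would force this field to have a rational transverse projective structure. Principles of this kind are due to Singer \cite{singer} and Casale \cite{casale1,casale2}, see also \cite{lei,lpt}, and we include a proof of the version we need. The main work is to exclude such a structure for all parameters, including resonant ones such as $R=2$ or $R=1/2$. To do so we classify the possible invariant algebraic curves by evaluating cofactors at singular points, a method used for Lotka-Volterra systems in \cite{mo}. We then compare the poles of the structure along these curves, by local computations related to those of Touzet \cite{touzet}.

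The article is organized as follows. Section 2 describes the model and states the main results. The planar system is derived in Section 3 and solved under \eqref{eq:crit} in Section 4. Section 5 shows that closed forms yield projective structures, and Section 6 rules these out. Section 7 deals with the boundaries of the no-trade region.

\section{The Merton problem with transaction costs}

The bond has constant price $1$. The stock has ask price $S$, where $dS_t/S_t=\mu\,dt+\sigma\,dW_t$, and bid price $(1-\lambda)S$. The investor holds $\varphi=\varphi_{0-}+\varphi^\uparrow-\varphi^\downarrow$ shares, with $\varphi^\uparrow,\varphi^\downarrow$ adapted and increasing, and consumes at an adapted rate $c_t\geq0$. The bond position follows
\[
d\varphi^0_t=(1-\lambda)S_t\,d\varphi_t^\downarrow-S_t\,d\varphi_t^\uparrow-c_t\,dt,
\]
and the liquidation value of the portfolio must stay nonnegative. Let $U(c)=c^{1-R}/(1-R)$ for $0<R\neq1$, and $U(c)=\log c$ for $R=1$. The value function is
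\[
u(x,y)=\sup E\Big(\int_0^\infty e^{-\delta t}U(c_t)\,dt\Big),\qquad x=\varphi^0_{0-},\quad y=\varphi_{0-}S_0 .
\]

\begin{standingassumption}\label{ass}
\[
\delta>0,\qquad 0<\theta:=\frac{\mu}{R\sigma^2}<1,\qquad \delta>\frac{(1-R)\mu^2}{2R\sigma^2}.
\]
\end{standingassumption}

The last inequality says that the frictionless value is finite. It is automatic for $R\geq1$. We use the following known results. Part (a) is from \cite{dn,ss}, compare also \cite{htz}. Part (b) is from \cite{gms} for $R=1$ and from \cite[Theorem 4.1]{choi} otherwise.

\begin{proposition}\label{prop:known}
For all sufficiently small $\lambda>0$ there are $0<\underline\theta<\overline\theta<1$ with the following properties.

{\rm(a)} On $(0,\infty)^2$, $u$ is $C^2$ and $u_x>0$. It is homogeneous of degree $1-R$, where for $R=1$ this means $u(hx,hy)=u(x,y)+\delta^{-1}\log h$. It is a function of $x+y$ if $y/(x+y)\le\underline\theta$, and a function of $x+(1-\lambda)y$ if $y/(x+y)\geq\overline\theta$. In between, and up to the boundaries, the optimal consumption rate is $c=u_x^{-1/R}$ and
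\begin{equation}\label{eq:hjb}
\delta u=\mu yu_y+\tfrac12\sigma^2y^2u_{yy}+U(c)-cu_x .
\end{equation}

{\rm(b)} $\underline\theta$ and $\overline\theta$ are convergent power series in $\lambda^{1/3}$ with constant term $\theta$. Their linear terms are negative and positive, respectively.
\end{proposition}

Fix $\lambda_0>0$ so small that this applies on $(0,\lambda_0)$, with $d\underline\theta/d\lambda<0$ there. Set $v(\xi,\lambda)=u(\xi,1)$ and
\[
\mathcal N=\{(\xi,\lambda):\ 0<\lambda<\lambda_0,\ \underline\theta(\lambda)<1/(1+\xi)<\overline\theta(\lambda)\}.
\]

A function of one variable is \emph{holonomic} if it solves a nontrivial linear ODE with polynomial coefficients. It is \emph{differentially algebraic} if there is a nontrivial polynomial relation between the variable, the function, and its derivatives.

\begin{definition}\label{def:closed}
An analytic function $f(\xi)$ has a \emph{closed form} if, on some interval, there are analytic functions $s_1=\xi$, $s_2=f$, $s_3,\dots,s_N$, holonomic functions $f_i$ analytic near the range of $s_i$, and complex polynomials $P_2,\dots,P_N$ such that
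\begin{equation}\label{eq:closed}
P_j\big(s_1,\dots,s_N,f_1(s_1),\dots,f_N(s_N)\big)=0,\qquad j=2,\dots,N,
\end{equation}
and the Jacobian of this system with respect to $(s_2,\dots,s_N)$ is invertible.
\end{definition}

The auxiliary unknowns allow nested compositions, inverse functions, and implicit or parametric representations. All constants are unrestricted. In particular, they may depend on $\lambda$ and on the model parameters in any way.

\begin{theorem}\label{thm:main}
Under Standing Assumption \ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:crit} holds.
\item[(ii)] For infinitely many $\lambda\in(0,\lambda_0)$, the restriction of $v(\cdot,\lambda)$ to the no-trade region has a closed form.
\item[(iii)] There is a nonzero polynomial $P$ with $P(\xi,\lambda,v,\partial_\lambda v,\dots,\partial_\lambda^nv)=0$ on $\mathcal N$.
\end{enumerate}
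In this case, $v(\cdot,\lambda)$ is given by Theorem \ref{thm:explicit} for every $\lambda\in(0,\lambda_0)$.
\end{theorem}

Thus, if \eqref{eq:crit} fails, there is no closed form for any sufficiently small $\lambda$. For $R=1$ it always fails. Our second result concerns the series in Proposition \ref{prop:known}(b).

\begin{theorem}\label{thm:bound}
Suppose that $R=1$ and $\theta,\delta/\sigma^2$ are algebraically independent over $\mathbb Q$, or that $R,\theta,\delta/\sigma^2$ are algebraically independent over $\mathbb Q$. Then neither $\underline\theta$ nor $\overline\theta$ is a differentially algebraic function of $\lambda$, or of $\lambda^{1/3}$.
\end{theorem}

In particular, the coefficients of these series then obey no linear recurrence with polynomial coefficients.

\section{Reduction to a planar system}

We use the constants and polynomials
\begin{gather*}
a=2R\theta-1,\qquad k=\frac{2\delta}{R\sigma^2},\qquad \kappa=k+(R-1)(2\theta-1),\\
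Q(z)=k+az-Rz^2,\qquad m(z)=k+(R-1)(2\theta z-z^2).
\end{gather*}
Up to a factor, $m$ is the quadratic of \cite{htz}. Condition \eqref{eq:crit} means $\kappa=m(1)=0$, and the last inequality in Standing Assumption \ref{ass} means $m(\theta)>0$. Let
\[
p=\underline\theta,\qquad q=\frac{(1-\lambda)\overline\theta}{1-\lambda\overline\theta}
\]
be the fractions of wealth in stocks at the two boundaries, valued at the price at which trading takes place. In terms of $\xi=x/y$, the boundaries are $\xi_+=(1-p)/p$ and $\xi_-=(1-\lambda)(1-q)/q$. With $T=\log(\xi_+/\xi_-)$ and $\logit z=\log(z/(1-z))$, this gives
\begin{equation}\label{eq:spread}
\log(1-\lambda)=\logit q-\logit p-T.
\end{equation}

Our coordinates are the scaled ratio of consumption to cash and the elasticity of consumption with respect to the stock position:
\begin{equation}\label{eq:zw}
w=\frac{2c}{\sigma^2x},\qquad z=\frac{yc_y}{c}=1+\frac{\xi v_{\xi\xi}}{Rv_\xi}.
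\end{equation}
For fixed $\lambda$, both depend on $\xi$ only.

\begin{lemma}\label{lem:red}
As a function of $\log\xi$, the pair $(z,w)$ is an integral curve of
\begin{equation}\label{eq:D}
D=\big(Q(z)+(z-1)w\big)\partial_z-zw\,\partial_w
\end{equation}
in the no-trade region. It equals $\Gamma(p)$ at $\xi_+$ and $\Gamma(q)$ at $\xi_-$, where $\Gamma(z)=(z,m(z)/(1-z))$. The functions $v,z,w$ are analytic on $\mathcal N$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:hjb} is a regular analytic ODE for $v$. Differentiating it in $x$ gives $\delta u_x=\mu yu_{xy}+\frac12\sigma^2y^2u_{xyy}-cu_{xx}$. Write $'=d/d\log\xi$. Since $u_x=c^{-R}$ and $c$ is homogeneous of degree one, we have $w'=-zw$ and
\[
yu_{xy}=-Rzu_x,\qquad y^2u_{xyy}=R(z'+z+Rz^2)u_x,\qquad xu_{xx}=R(z-1)u_x.
\]
Inserting these yields $z'=Q(z)+(z-1)w$.

In the buying region, $c$ is a multiple of $x+y$. By \eqref{eq:hjb} at the boundary (by homogeneity if $R=1$), the factor is $\sigma^2m(p)/2$. As $u$ is $C^2$, it follows that $(z,w)=\Gamma(p)$ at $\xi_+$. The selling boundary is treated in the same way. Finally, $v$ and $v_\xi$ at $\xi_+$ are analytic functions of $p$ by \eqref{eq:hjb}, and $p$ is analytic in $\lambda$.
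\end{proof}

The curve $\Gamma$ lies in the zero set of $\Delta=(1-z)w-m(z)$. A direct computation gives
\begin{equation}\label{eq:Delta}
Dz=z(2\theta-1-z)-\Delta,\qquad
D\Delta=(w+m'(z))\Delta+\frac{2z(z-\theta)}{1-z}(\Delta+\kappa).
\end{equation}
Hence $\Gamma$ is invariant if $\kappa=0$. If $\kappa\ne0$, then $\Delta$ is irreducible, and $D$ is transverse to $\Gamma$ at $\Gamma(z)$ for $z\in(0,1)\setminus\{\theta\}$.

\section{The explicit solution}

Suppose that $\kappa=0$. Then $m(\theta)=(R-1)(1-\theta)^2$ and $k=(R-1)(1-2\theta)$, so that $R>1$ and $b:=1-2\theta>0$. Set $\nu=(R-1)/b$, $s(z)=z/(z+b)$, and
\begin{gather*}
B(s)=\int_0^sr^{\nu-1}(1-r)^R\,dr,\qquad G(z)=\logit z-\frac1b\log s(z),\\
\Psi(z)=\frac{s(z)^\nu(1-s(z))^R}{1-z}-\nu B(s(z)).
\end{gather*}

\begin{theorem}\label{thm:explicit}
Assume \eqref{eq:crit} and $\lambda<\lambda_0$. Then $(p,q)$ is the unique solution with $0<p<q<1$ of
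\begin{equation}\label{eq:pq}
\Psi(p)=\Psi(q),\qquad G(q)-G(p)=\log(1-\lambda).
\end{equation}
With $C=s(p)((1-p)/p)^b$, we have in the no-trade region
\[
c=\frac{\delta x}{R\,(1-C(y/x)^b)},\qquad
u=-\frac{(R/\delta)^R\,y^{1-R}}{(R-1)C^\nu}\Big(\Psi(p)+\nu B\big(C(y/x)^b\big)\Big).
\]
Moreover, statements {\rm(ii)} and {\rm(iii)} of Theorem \ref{thm:main} hold.
\end{theorem}

\begin{proof}
Here $\Gamma$ is the invariant line $w=(R-1)(z+b)$, on which $Dz=-z(z+b)$. Hence $s=s(z)$ satisfies $Ds=-bs$, so that $s=C\xi^{-b}$ and $w=k/(1-s)$. This is the formula for $c$. It also gives $T=b^{-1}\log(s(q)/s(p))$, and the second equation in \eqref{eq:pq} follows from \eqref{eq:spread}.

Integrating $v_\xi=c^{-R}$ gives $v=C_1-C_2\nu B(s)$ with $C_2=(R/\delta)^R/((R-1)C^\nu)$. At both boundaries, Proposition \ref{prop:known}(a) implies $\xi v_\xi=(1-R)(1-z)v$. This means $C_1=-C_2\Psi(z)$ for $z=p$ and for $z=q$, which proves the remaining formulas.

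For uniqueness, one computes $\Psi'=\Omega G'$, where $\Omega=zs^\nu(1-s)^R/(1-z)$, and
\[
G'=\frac{2(z-\theta)}{z(1-z)(z+b)},\qquad \frac{\Omega'}{\Omega}=\frac{R(1-z)^2+2(z-\theta)}{z(1-z)(z+b)}>0 .
\]
So the first equation forces $p<\theta<q$ and determines $q$ as a function of $p$. Along this function, $G(q)-G(p)$ has derivative $\Psi'(p)(1/\Omega(q)-1/\Omega(p))>0$.

Statement (ii) holds because powers and $B$ are holonomic. For (iii), consider the field generated by $\xi,\lambda,p,q$ and the finitely many powers and values of $B$ appearing above. By \eqref{eq:pq} it contains $dq/dp$ and $d\lambda/dp$. So it is closed under $\partial_\lambda$. It contains $v$ and has finite transcendence degree, which gives (iii).
\end{proof}

\begin{remark}
The solvable case includes reasonable parameters, such as $R=3$, $\sigma=0.2$, and $\mu=\delta=0.04$. Then $\theta=b=1/3$ and $\nu=6$, and \eqref{eq:pq} shows that both boundaries are \emph{algebraic} functions of $\lambda$.
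\end{remark}

\section{From closed forms to projective structures}

Let $K_0=\mathbb C(z,w)$, $\phi=Dw/Dz$, and $X=\partial_z+\phi\,\partial_w$. If $H$ is a local first integral of $D$ with $H_w\neq0$, then its Schwarzian derivative $\Sigma=H_{www}/H_w-\frac32(H_{ww}/H_w)^2$ satisfies
\begin{equation}\label{eq:proj}
X\Sigma+2\phi_w\Sigma+\phi_{www}=0 .
\end{equation}

\begin{definition}
A \emph{projective structure} is a solution $\Sigma\in K_0$ of \eqref{eq:proj}.
\end{definition}

The next lemma is a variant of the results in \cite{casale1,casale2,lei}. All derivations are $\mathbb C$-linear.

\begin{lemma}\label{lem:descent}
Let $K\supset K_0$ be a field of finite transcendence degree. Suppose that $X$ extends to a derivation of $K$ which commutes with a derivation $V$ such that $Vz=0$ and $Vw\ne0$. Then there is a projective structure.
\end{lemma}

\begin{proof}
The derivation $\partial=(Vw)^{-1}V$ extends $\partial_w$. Put $h_1=1/Vw$ and $h_{j+1}=\partial h_j$. From $X(Vw)=V\phi=\phi_wVw$ we get $Xh_1=-\phi_wh_1$ and $[X,\partial]=-\phi_w\partial$. By induction,
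\begin{equation}\label{eq:var}
Xh_j=-\sum_{i=1}^j\binom ji(\partial_w^i\phi)\,h_{j+1-i}.
\end{equation}
Let $X$ act on the polynomial ring $K_0[H_1,H_2,\dots]$ by the same rule. It preserves degrees. For $N=H_2/H_1$ and $Z=H_3/H_1-\frac32N^2$ we have
\begin{equation}\label{eq:NZ}
XN=-\phi_wN-\phi_{ww},\qquad XZ=-2\phi_wZ-\phi_{www}.
\end{equation}

Choose $n$ minimal such that $h_1,\dots,h_n$ are algebraically dependent over $K_0$. If $n=1$, then $h_3/h_1-\frac32(h_2/h_1)^2$ is a solution of \eqref{eq:proj} that is algebraic over $K_0$. Its normalized trace is a projective structure.

Now let $n\ge2$. The relations between $h_1,\dots,h_n$ form a principal ideal which is stable under $X$. Its generator $F$ therefore satisfies $XF=\gamma F$ with $\gamma\in K_0$, and so do its homogeneous components. Give $H_j$ the weight $j-1$. Among all homogeneous polynomials $F\notin K_0[H_1]$ with $XF=\gamma F$, choose one whose largest monomial weight is minimal.

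With $\mathcal H(s)=\sum_{j\ge1}H_js^j/j!$, define $K_0$-linear derivations $E_l$, $l\geq1$, by $E_l\mathcal H=\mathcal H^{l+1}$. Rule \eqref{eq:var} reads $X\mathcal H=-(\phi(z,w+s)-\phi(z,w))\,d\mathcal H/ds$, so each $E_l$ commutes with $X$. It preserves homogeneity and lowers weights by $l$. By minimality, $E_lF\in K_0[H_1]$, and hence $E_iE_lF=0$ for all $i,l$. Since $[E_i,E_l]=(l-i)E_{i+l}$, it follows that $E_lF=0$ for $l\geq3$.

If $H_j$ is the highest variable in $F$, then $E_{j-1}F=j!\,H_1^j\,\partial F/\partial H_j\neq0$. Thus $j\le3$, and $F=H_1^d\,\tilde F(N,Z)$ for a polynomial $\tilde F$. We have $E_1N=2H_1$, $E_2Z=6H_1^2$, and $E_1Z=E_2N=0$. So both partial derivatives of $\tilde F$ lie in $K_0$. Therefore $\tilde F$ is affine and nonconstant, and $X\tilde F/\tilde F\in K_0$.

Up to a factor in $K_0$, there are three cases, in each of which we compare coefficients using \eqref{eq:NZ}. If $\tilde F=Z-\Sigma$, then $\Sigma$ solves \eqref{eq:proj}. If $\tilde F=N-g$, then $Xg=-\phi_wg-\phi_{ww}$, and $\Sigma=g_w-g^2/2$ solves \eqref{eq:proj}. If $\tilde F=Z+g_1N+g_0$ with $g_1\neq0$, then $Xg_1=-\phi_wg_1$, and $g=\partial_wg_1/g_1$ is as in the second case.
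\end{proof}

\begin{proposition}\label{prop:da}
If $\kappa\neq0$ and statement {\rm(iii)} of Theorem \ref{thm:main} holds, then there is a projective structure.
\end{proposition}

\begin{proof}
Take $P$ of minimal order $n$, and of minimal degree in its last variable. Differentiating the relation shows that all $\partial_\lambda^jv$ lie in $\mathbb C(\xi,\lambda,v,\dots,\partial^n_\lambda v)$. Consider the field generated by $\xi$, $\lambda$, and the $\lambda$-derivatives of order at most $n$ of $v,v_\xi,z,w$. By \eqref{eq:zw} and \eqref{eq:D} it is closed under $\partial_\xi$, so it contains all partial derivatives of $v$. Hence the field $K$ generated by $\xi,\lambda$ and these derivatives has finite transcendence degree. It contains $z$ and $w=(\xi z_\xi-Q(z))/(z-1)$.

The Jacobian of $(\xi,\lambda)\mapsto(z,w)$ is nonzero at the buying boundary, because $dp/d\lambda\ne0$ and $D$ is transverse to $\Gamma$ there. So $z$ and $w$ are algebraically independent. Lemma \ref{lem:descent} now applies with the coordinate fields of $(z,\lambda)$, namely $X=z_\xi^{-1}\partial_\xi$ and $V=\partial_\lambda-z_\lambda X$.
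\end{proof}

\begin{proposition}\label{prop:cf}
If $v(\cdot,\lambda)$ has a closed form in the no-trade region, then there is a projective structure, or $\Gamma(p)$ lies on an invariant algebraic curve of $D$ other than $\{w=0\}$.
\end{proposition}

\begin{proof}
For each nonconstant $s_i$ in \eqref{eq:closed}, write $f_i$ as a linear combination of the entries of a fundamental matrix of a system $Y_i'=A_iY_i$ with rational coefficients. After shrinking the interval, $s_i$ avoids the poles of $A_i$. Let $K$ be the field generated over $\mathbb C$ by the $s_i$ and the entries of the matrices $Y_i:=Y_i(s_i)$. Differentiating \eqref{eq:closed} and inverting the Jacobian shows that $K$ is closed under $d/d\xi$. As above, it contains $z$ and $w$.

If $z$ and $w$ are algebraically dependent, then the nonconstant orbit of Lemma \ref{lem:red} lies on an irreducible algebraic curve. This curve is invariant and contains $\Gamma(p)$.

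Otherwise $K\supset K_0$, and $X=z_\xi^{-1}d/d\xi$. For a derivation $V$ of $K$, define the tuple of matrices
\[
\Theta(V)=\Big(Y_i^{-1}\big(VY_i-A_i(s_i)Y_i\,Vs_i\big)\Big)_i .
\]
The map $\Theta$ is $K$-linear, and $\Theta(X)=0$. If $\Theta(V)=0$, then $V$ obeys the chain rule for each $f_i$. Applying $V$ to \eqref{eq:closed} then gives $Vs_j=(ds_j/d\xi)V\xi$ for all $j$. Hence $\ker\Theta=KX$. Using $XY_i=A_i(s_i)Y_i\,Xs_i$, one checks that
\[
X\Theta(V)=\Theta([X,V]).
\]
So the image of $\Theta$ is stable under the entrywise action of $X$. The vectors $e$ of its reduced echelon basis satisfy $Xe=0$, since $Xe$ lies in the image and its pivot entries vanish.

Choose $V_e$ with $\Theta(V_e)=e$ and $V_ez=0$. Then $[X,V_e]$ lies in $KX$ and annihilates $z$, so it is zero. The $V_e$ span all derivations that annihilate $z$. As $z$ and $w$ are algebraically independent, $V_ew\neq0$ for some $e$, and Lemma \ref{lem:descent} applies.
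\end{proof}

\section{Nonexistence of projective structures}

Throughout this section, $\kappa\ne0$. We consider the foliation defined by $D$ on the complex projective plane, and denote the line at infinity by $L$.

We recall some facts from Poincar\'e-Dulac theory, see \cite{iy}. At a saddle, or at a saddle-node of multiplicity two, there are formal coordinates $(x_1,x_2)$ in which the foliation is generated by
\begin{equation}\label{eq:nf}
\partial_1+\psi\,\partial_2,\qquad \partial_i=x_i\frac{\partial}{\partial x_i},\qquad \psi\in\mathbb C[[x_1,x_2]].
\end{equation}
The two \emph{separatrices} $C_i=\{x_i=0\}$ are the only invariant formal branches. At a saddle, $\psi(0)=\ell_2/\ell_1<0$, where $\ell_i$ is the eigenvalue of the linear part on $x_i$. We say that $\ell_i$ \emph{belongs} to $C_i$. At a saddle-node, $\psi$ is $x_2$ times a unit, $C_1$ is called \emph{weak}, and $C_2$ is called \emph{strong}.

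The point $P_0=(0,k)$ is a singular point of $D$, with characteristic polynomial $\chi(\ell)=\ell^2-(a+k)\ell-k$. Since $\chi(0)=-k$, $\chi(-1)=2R\theta$, and $\chi(R-1)=-R\kappa$, it is a saddle whose eigenvalues satisfy
\begin{equation}\label{eq:eig}
-1<\ell_-<0<\ell_+,\qquad \ell_\pm\neq R-1 .
\end{equation}
Let $C_\pm$ be the separatrix to which $\ell_\pm$ belongs.

In the charts $(s,\zeta)=(1/w,z/w)$ and $(s,\omega)=(1/z,w/z)$ at infinity, the field $sD$ reads
\begin{align*}
\dot s&=s\zeta, & \dot\zeta&=\zeta-(R-1)\zeta^2-s+as\zeta+ks^2,\\
\dot s&=s\,(R-\omega+O(s)), & \dot\omega&=\omega\,(R-1-\omega+O(s)).
\end{align*}
So $L=\{s=0\}$ is invariant and carries the following singular points.
\begin{itemize}
\item The point $P_1$, where $\zeta=0$, is a saddle-node of multiplicity two. Its strong separatrix is $L$. Call its weak separatrix $C_{\rm w}$.
\item The point $P_2$, where $\zeta=1/(R-1)$, exists for $R\neq1$. Its eigenvalues are $1/(R-1)$, belonging to $L$, and $-1$. It is a saddle for $R>1$. For $R<1$ it is a node, which is linearizable because $L$ is an invariant curve tangent to its slow direction. Its invariant branches are then $L=\{x_1=0\}$, $\{x_2=0\}$, and possibly curves $x_1=\mathrm{const}\cdot x_2^{1/(1-R)}$.
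\item The point $P_3$, where $\omega=0$, has eigenvalues $R$ and $R-1$, belonging to $L$ and $\{w=0\}$. It is a saddle for $R<1$. For $R=1$ it is a saddle-node of multiplicity two whose weak separatrix is $L$.
\end{itemize}

\begin{lemma}\label{lem:curves}
Let $C$ be an irreducible invariant algebraic curve other than $L$ and $\{w=0\}$. Let $j$ be its intersection number with $L$ at $P_2$, with $j=0$ if $R=1$. Then $C$ is of one of the following two types.
\begin{enumerate}
\item[I.] $R>1$, $j=1$, $C$ contains $C_+$ and $C_-$, and $\ell_++\ell_-=R-1$.
\item[II.] $C$ contains $C_{\rm w}$ but not $C_+$. If it does not contain $C_-$ either, then $\ell_++\ell_-=R-(R-1)j>0$.
\end{enumerate}
There is at most one such curve.
\end{lemma}

\begin{proof}
Let $C=\{f=0\}$ with $f$ irreducible, so that $Df=(c_0+c_1z+c_2w)f$. We may normalize the top homogeneous part of $f$ to be
\[
z^\epsilon w^i\big(w-(R-1)z\big)^j .
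\]
The exponents are the intersection numbers with $L$ at $P_1,P_3,P_2$. By the list above, $\epsilon\in\{0,1\}$, and $\epsilon=1$ means that $C$ contains $C_{\rm w}$. If $R>1$, then $j\le1$. If $R<1$, then $i=0$, and either $j\le1$ or $(1-R)j\geq1$.

Under the quadratic part of $D$, the three linear factors have the cofactors $w-Rz$, $-z$, and $-Rz$. Hence $c_2=\epsilon$ and $c_1=-R\epsilon-i-Rj$. Now write $f=g(z)w^d+g_1(z)w^{d-1}+\cdots$, where $d=i+j$. Comparing powers of $w$ gives
\[
(z-1)g'=\epsilon g,\qquad Qg'-dzg+(z-1)g_1'=(c_0+c_1z)g+\epsilon g_1 .
\]
Thus $g=(z-1)^\epsilon$. Evaluate the second equation at $z=1$ if $\epsilon=0$, and its derivative at $z=1$ if $\epsilon=1$. This yields
\begin{equation}\label{eq:c0}
c_0+c_1=\epsilon(a-2R)-d,\qquad\text{that is,}\qquad c_0=\epsilon(a-R)+(R-1)j .
\end{equation}
Put $\epsilon_\pm=1$ if $C$ contains $C_\pm$, and $\epsilon_\pm=0$ otherwise. At $P_0$, the polynomial $f$ is a unit times the equations of the separatrices it contains. So its cofactor there is $\epsilon_+\ell_++\epsilon_-\ell_-$. Since $a+k=\ell_++\ell_-$, we obtain
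\begin{equation}\label{eq:index}
\epsilon_+\ell_++\epsilon_-\ell_-=\epsilon(\ell_++\ell_--R)+(R-1)j .
\end{equation}

Let $\epsilon=0$. If $j=0$, then $f-w^i$ has the same cofactor $-iz$ as $f$, and lower degree. Were it nonzero, the computation leading to the first equation in \eqref{eq:c0} would show that its degree in $w$ is $i$. Hence $f=w$, which is excluded. If $j\geq2$, then $(R-1)j\le-1$, and \eqref{eq:index} contradicts \eqref{eq:eig}. So $j=1$ and $R\neq1$. Then \eqref{eq:eig} and \eqref{eq:index} force $\epsilon_+=\epsilon_-=1$ and $\ell_++\ell_-=R-1$. For $R<1$, $C$ would be a line, which cannot contain both separatrices. Thus $C$ is of type I.

Let $\epsilon=1$. Then $(1-\epsilon_+)\ell_++(1-\epsilon_-)\ell_-=R-(R-1)j$, and the right-hand side is positive. Hence $\epsilon_+=0$, and $C$ is of type II.

An irreducible curve is determined by any of its branches, so there is at most one curve of each type. If both existed, the curve of type II could contain neither $C_-$ nor the separatrix at $P_2$. This would give $\ell_++\ell_-=R$ as well as $\ell_++\ell_-=R-1$.
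\end{proof}

Now suppose that a projective structure $\Sigma$ exists. Equation \eqref{eq:proj} is the compatibility condition for a first integral $H$ to have Schwarzian derivative $\Sigma$. Such an $H$ can therefore be adjoined to any differential field containing $K_0$, including fields of formal series. For a vector field $V$ not parallel to $D$, put
\[
\Sigma_V=VN-\tfrac12N^2,\qquad N=V^2H/VH .
\]
Let $\partial_1,\partial_2$ be independent commuting vector fields such that $\tilde X=\partial_1+\psi\partial_2$ is parallel to $D$. From $\tilde X(\partial_2H)=-(\partial_2\psi)\partial_2H$ one obtains
\begin{equation}\label{eq:transport}
\tilde X\Sigma_{\partial_2}+2(\partial_2\psi)\Sigma_{\partial_2}+\partial_2^3\psi=0
\end{equation}
and, for $V=\rho\,\partial_2+\nu\tilde X$,
\begin{equation}\label{eq:change}
\Sigma_V=\rho^2\Sigma_{\partial_2}-\rho\nu\,\partial_2^2\psi+Ve-\tfrac12e^2,\qquad e=\frac{V\rho}{\rho}-\nu\,\partial_2\psi .
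\end{equation}
In particular, $\Sigma_V$ is rational if $V$ is rational, and it is a quotient of formal series if $V$ is formal.

Let $C$ be an irreducible curve or a formal branch, with local equation $f$. Choose $V$ regular and transverse to the foliation at the generic point of $C$. By \eqref{eq:change}, the order of the pole of $\Sigma_V$ along $C$ does not depend on $V$. We call $C$ \emph{polar} if there is a pole. Since $V$ can be chosen rational, a polar branch lies on an algebraic curve. A polar curve is invariant, because otherwise $\tilde X$ would increase the order of the pole, contrary to \eqref{eq:transport}.

For invariant $C$, let $n(C)\ge0$ be the amount by which the order of the pole exceeds two. If $n(C)=0$, set
\[
\alpha(C)=\Big(1-\frac{2f^2\Sigma_V}{(Vf)^2}\Big)\Big|_C .
\]
This is independent of $f$ and $V$ by \eqref{eq:change}, and constant along $C$ by \eqref{eq:transport}. If $C$ is not polar, then $n(C)=0$ and $\alpha(C)=1$. In local coordinates with $C=\{x_2=0\}$, formula \eqref{eq:change} gives $\Sigma_{x_2\partial/\partial x_2}=x_2^2\Sigma_{\partial/\partial x_2}-\frac12$. This function has a pole of order $n(C)$ along $C$, and it equals $-\alpha(C)/2$ on $C$ if $n(C)=0$.

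\begin{lemma}\label{lem:local}
In the situation of \eqref{eq:nf}, write $n_i=n(C_i)$ and $\alpha_i=\alpha(C_i)$.

{\rm(a)} At a saddle, $\ell_1n_1+\ell_2n_2=0$. If $n_1=n_2=0$, then $\ell_1^2\alpha_1=\ell_2^2\alpha_2$.

{\rm(b)} At a saddle-node, $n_1=0$ and $n_2\in\{0,2\}$. If $n_2=0$, then $\alpha_1=0$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:change} to $V=\partial_1$, that is, with $\rho=-\psi$ and $\nu=1$. Since $\psi$ is a unit or $x_2$ times a unit, $\Sigma_{\partial_1}-\psi^2\Sigma_{\partial_2}$ is a power series without constant term. If $n_1=n_2=0$, evaluation at the origin gives $\alpha_1=\psi(0)^2\alpha_2$. This proves both claims about the $\alpha_i$.

Only the axes can be polar. So $\Sigma_{\partial_2}=x_1^{-n_1}x_2^{-n_2}h$ with a power series $h$, which is not divisible by $x_i$ if $n_i>0$. By \eqref{eq:transport},
\begin{equation}\label{eq:h}
\partial_1h+\psi\,\partial_2h=(n_1+n_2\psi-2\partial_2\psi)h-x_1^{n_1}x_2^{n_2}\partial_2^3\psi .
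\end{equation}
Restricting to an axis and comparing the lowest terms, we find
\begin{align*}
n_2>0&\ \Longrightarrow\ n_1+n_2\psi(0)=\ord h(x_1,0)\geq0,\\
n_1>0&\ \Longrightarrow\ n_1+n_2\psi(0)=\psi(0)\ord h(0,x_2)\le0 .
\end{align*}
At a saddle, $\psi(0)<0$. So if one $n_i$ is positive, then both are, and $n_1+n_2\psi(0)=0$. At a saddle-node, $\psi(0)=0$, and the second implication gives $n_1=0$. If $n_2>0$, the first one gives $h(0)\neq0$. The coefficient of $x_2$ in \eqref{eq:h} then shows that $n_2=2$.
\end{proof}

\begin{proposition}\label{prop:none}
If $\kappa\ne0$, there is no projective structure.
\end{proposition}

\begin{proof}
Suppose that there is one. A curve $C$ as in Lemma \ref{lem:curves} has $n(C)=0$. For type II, this is Lemma \ref{lem:local}(b) at $P_1$. For type I, Lemma \ref{lem:local}(a) at $P_0$ gives $(\ell_++\ell_-)n(C)=0$, and $\ell_++\ell_-=R-1\ne0$.

\emph{Step 1: $n(L)=2$.} Otherwise $n(L)=0$ and $\alpha(C_{\rm w})=0$, by Lemma \ref{lem:local}(b) at $P_1$. So $C_{\rm w}$ is polar and lies on a curve $C$ of type II with $\alpha(C)=0$. By Lemma \ref{lem:curves}, $C_+$ is then not algebraic, and hence $\alpha(C_+)=1$. Lemma \ref{lem:local}(a) at $P_0$ gives
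\[
\alpha(C_-)=\ell_+^2/\ell_-^2\neq0 .
\]
Thus $C_-$ does not lie on $C$, and it is not algebraic either. It follows that $\alpha(C_-)=1$, that is, $\ell_++\ell_-=0$. But Lemma \ref{lem:curves} says that $\ell_++\ell_->0$ in this case.

\emph{Step 2: the case $R\geq1$.} If $R=1$, then $L$ is the weak separatrix at $P_3$, so $n(L)=0$, contrary to Step 1. If $R>1$, Lemma \ref{lem:local}(a) at $P_2$ shows that the other separatrix at $P_2$ has $n>0$. It therefore lies on a curve of type I or II, which is impossible.

\emph{Step 3: the case $R<1$.} Lemma \ref{lem:local}(a) at $P_3$ shows that $n:=n(\{w=0\})=2R/(1-R)$. So $R=n/(n+2)$ for an integer $n\geq1$. We use \eqref{eq:transport} with $\partial_1=\partial_z$ and $\partial_2=w\partial_w$, for which
\[
\psi=\sum_{l\ge0}\psi_lw^l,\qquad \psi_l=-\frac{z(1-z)^l}{Q^{l+1}} .
\]
Write $\Sigma_{\partial_2}=\sum_{i\geq0}h_iw^{i-n}$ with $h_i\in\mathbb C(z)$ and $h_0\neq0$. Then
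\begin{equation}\label{eq:rec}
h_i'+\sum_{l=0}^i(i+l-n)\psi_lh_{i-l}=0,\qquad 0\le i\le n .
\end{equation}
Let $z_-<0<z_+$ be the roots of $Q$. The residues of $\psi_0$ at these points are
\[
e_\pm=\frac{|z_\pm|}{R(z_+-z_-)}>0,\qquad e_++e_-=\frac1R=1+\frac2n .
\]
The equation for $i=0$ shows that $h_0$ is a multiple of $(z-z_+)^{ne_+}(z-z_-)^{ne_-}$. Hence $ne_\pm$ are positive integers with sum $n+2$. The equation for $i=1$ shows that $g=h_1/h_0$ satisfies
\begin{equation}\label{eq:g}
g'+\psi_0g=(n-2)\frac{z(z-1)}{Q^2}.
\end{equation}
The function $g$ has no finite poles except at $z_\pm$. A pole of order $r\ge2$ at $z_\pm$ requires $r=e_\pm$.

Let $n\geq3$. Then $e_\pm<2$, so the poles of $g$ are at most simple. As $\psi_0\sim1/(Rz)$ at infinity, \eqref{eq:g} forces $g=O(1/z)$. Thus $g=(n-2)(g_0+g_1z)/Q$, and \eqref{eq:g} becomes
\[
(R-1)g_1z^2+(2R-1)g_0z+kg_1-ag_0=z^2-z .
\]
This gives $(2R-1)k=(1-R)a$. Here $R>1/2$, and $m(\theta)>0$ means $k>(1-R)\theta^2$. So $a>(2R-1)\theta^2$. This is false, since
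\[
(2R-1)\theta^2-a=(1-\theta)\big(1-(2R-1)\theta\big)>0 .
\]

Let $n\le2$. Then $R\le1/2$ and $z_++z_-=a/R<0$, so $e_+<e_-$. This forces $ne_+=1$, $z_-=-(n+1)z_+$, and $z_+=-a/(nR)$.

If $n=1$, then $e_+=1$ and $z_+=3-2\theta>1$. The right-hand side of \eqref{eq:g} has a double pole at $z_+$. But $g$ has at most a simple pole there, and then so has $g'+\psi_0g$, because $e_+=1$. This is a contradiction.

If $n=2$, then $e_+=1/2$, and \eqref{eq:g} gives $g=0$. Equation \eqref{eq:rec} for $i=2$ becomes $h_2'=-2\psi_2h_0$, which is a nonzero multiple of $z(z-1)^2/(z-z_+)^2$. Its residue must vanish, so $(z_+-1)(3z_+-1)=0$. As $z_+=1-\theta<1$, we get $\theta=2/3$ and $k=\frac32z_+^2=1/6$. With $R=1/2$, this means $\kappa=0$, the final contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\kappa=0$, then (ii) and (iii) hold by Theorem \ref{thm:explicit}. Let $\kappa\ne0$. Then (iii) fails by Propositions \ref{prop:da} and \ref{prop:none}. By Propositions \ref{prop:cf} and \ref{prop:none}, a closed form requires $\Gamma(p)$ to lie on the curve of Lemma \ref{lem:curves}, of which there is at most one. The curve $\{\Delta=0\}$ is irreducible and not invariant, so the two meet in finitely many points. Since $p$ is strictly monotone in $\lambda$, (ii) fails.
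\end{proof}

\begin{remark}
The proof of Proposition \ref{prop:cf} applies unchanged if $v$ is replaced by $w$. So, unless \eqref{eq:crit} holds, the optimal consumption rule has no closed form for small $\lambda$ either. For $R=1$, the same follows for the function $g$ that defines the shadow price in \cite{gms}. Indeed, this function is affine in $w$, and its argument is a multiple of $1/\xi$.
\end{remark}

A differentially algebraic function generates, together with its derivatives, a field of finite transcendence degree over $\mathbb Q$. It therefore satisfies an autonomous equation with rational coefficients. This allows us to fix the initial endowment.

\begin{corollary}
Suppose that \eqref{eq:crit} fails. For all but countably many $\xi$, the function $\lambda\mapsto v(\xi,\lambda)$ is not differentially algebraic on any interval on which $(\xi,\lambda)\in\mathcal N$.
\end{corollary}

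\begin{proof}
There are countably many nonzero polynomials $P$ with rational coefficients. For each of them, $P(v,\dots,\partial_\lambda^nv)$ is a nonzero analytic function on the connected set $\mathcal N$, by Theorem \ref{thm:main}. It can vanish on a $\lambda$-interval for only countably many $\xi$.
\end{proof}

\section{The boundaries of the no-trade region}

To prove Theorem \ref{thm:bound}, we continue the boundaries from small spreads to $\lambda\to1$, where the orbit passes close to the saddle $P_0$. The resonances of this saddle produce more poles in the parameters than an algebraic differential equation permits. The latter is a consequence of the following lemma of Hurwitz \cite{hurwitz}, see also \cite{denef}.

\begin{lemma}\label{lem:hurwitz}
Let $\mathbb F$ be a field of characteristic zero, and let $\sum_{n\geq1}\beta_nr^n\in\mathbb F[[r]]$ be differentially algebraic over $\mathbb F$. Then there are a finitely generated subring $\mathcal A\subset\mathbb F$ and a nonzero polynomial $\iota$ over $\mathcal A$ such that $\iota(n)\beta_n\in\mathcal A[\beta_1,\dots,\beta_{n-1}]$ for all large $n$.
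\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Differentially algebraic functions are closed under field operations, differentiation, composition, and inversion. Put $\Lambda=\log(1-\lambda)$ and $\partial=d/d\Lambda$. Since $\logit\overline\theta=\logit q-\Lambda$, it suffices to show that $f=p$ and $f=q$ are not differentially algebraic in $\Lambda$. Suppose that one of them is. Then $J=\partial^2f/\partial f$ satisfies an equation
\begin{equation}\label{eq:ade}
P(J,\partial J,\dots,\partial^dJ)=0
\end{equation}
with a nonzero polynomial $P$ over $\mathbb Q$.

\emph{Step 1: passing to all parameters.} By Lemma \ref{lem:red}, $T$ is a zero of $\Delta(e^{-TD}\Gamma(p))/T$. By \eqref{eq:Delta}, this function has the expansion
\[
-\frac{2\kappa\theta}{1-\theta}(p-\theta)-\kappa\theta^2T+\cdots
\]
at $(p,T)=(\theta,0)$. The implicit function theorem and \eqref{eq:spread} express $T$, $q$, and $\Lambda$ as power series in $p-\theta$. Their coefficients are polynomials over $\mathbb Q$ in $R,\theta,k$, and $1/(\kappa\theta(1-\theta))$. After clearing denominators, \eqref{eq:ade} is a family of polynomial identities over $\mathbb Q$ between these coefficients. They hold at a point with algebraically independent coordinates, and hence identically. So \eqref{eq:ade} holds for $R=1$ and \emph{all} $\theta\in(0,1)$, $k>0$.

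From now on, $R=1$. We use the parameters $(s,\rho)$ given by $\ell_-=-s$ and $\ell_+=\rho s$. They range over an open subset of $(0,1)\times(0,\infty)$.

\emph{Step 2: continuation to $p\to0$.} Follow the flow of $-D$ in the region $\mathcal U=\{z>0,\,w>0,\,\Delta>0\}$, where $z<1$ and $w>k$. By \eqref{eq:Delta},
\[
-D\Delta=w\big(2z(\theta-z)-\Delta\big).
\]
Orbits enter $\mathcal U$ through $\{z=0\}$ and through $\Gamma(p)$ for $0<p<\theta$. No orbit stays in $\mathcal U$ forever. Otherwise $w$ would increase to $\infty$, because $\{z=0,w>k\}$ contains no orbit. Since $\Delta$ remains bounded, this would give $z\to1$ and then $-D\Delta\to-\infty$, which is absurd. The orbit through $\Gamma(\theta)$ has $D^2\Delta<0$ there, so it touches $\Gamma$ from outside. Hence every orbit leaves $\mathcal U$ transversally, at a point $\Gamma(q)$ with $\theta<q<1$.

It follows that $T$, $q$, and $\Lambda$ are analytic functions of $p\in(0,\theta)$, and that \eqref{eq:ade} continues to hold. At $P_0$, the stable manifold of $D$ has slope $dw/dz=\ell_+$, whereas $\Gamma$ has slope $k$. Since $\chi(k)<0$, we have $\ell_+>k$. So one branch of the stable manifold also enters $\mathcal U$, and it leaves transversally.

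\emph{Step 3: the expansion at $p=0$.} The variable $\pi=1-k/w$ satisfies $D\pi=-z(1-\pi)$ and
\[
D^2\pi=(a+k)D\pi+k\pi+k\,\frac{\pi\,D\pi}{1-\pi}.
\]
Define $\eta_\pm$ by $\pi=\eta_++\eta_-$ and $D\pi=\ell_+\eta_++\ell_-\eta_-$. With $D_0=\rho\eta_+\partial_{\eta_+}-\eta_-\partial_{\eta_-}$, we get
\begin{equation}\label{eq:pert}
s^{-1}D=D_0+\frac{s\rho}{1+\rho}\,M\,(\partial_{\eta_+}-\partial_{\eta_-}),\qquad M=D_0\sum_{l\geq2}\frac{(\eta_++\eta_-)^l}{l}.
\end{equation}
There are unique formal series $\zeta_\pm=\eta_\pm+\cdots$ with $D\zeta_\pm=\ell_\pm\zeta_\pm$ whose coefficients are polynomial in $s$ and rational in $\rho$. At $\Gamma(p)$ we have $\pi=p$ and $D\pi=-p(1-p)$. Therefore
\[
\zeta_\pm(\Gamma(p))=\gamma_\pm\,p\,e^{A_\pm(p)},\qquad \gamma_+=\frac{s-1}{s(1+\rho)},\quad \gamma_-=\frac{1+\rho s}{s(1+\rho)},
\]
where $A_\pm=\sum_{n\geq1}A_{\pm,n}p^n$ has coefficients in $\mathbb F=\mathbb C(s,\rho)$.

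Let $\rho$ be Diophantine. Then $\zeta_\pm$ converge by Siegel's theorem \cite{siegel}. The orbit of $-D$ from $\Gamma(p)$ reaches a fixed section $\{\zeta_-=\mathrm{const}>0\}$ after the time $\mathrm{const}-(\log p+A_-)/s$. At that point, $\zeta_+$ is a nonzero constant multiple of
\[
I=p^{1+\rho}e^{A_++\rho A_-}.
\]
By Step 2, the rest of the orbit depends analytically on $I$ near $I=0$. Together with \eqref{eq:spread}, this gives
\[
q=F_1(I),\qquad \Lambda=\frac{1-s}{s}\log r+F_2(I),\qquad \log r:=\log p+\frac{A_-+s\log(1-p)}{1-s},
\]
where $F_1,F_2$ are analytic at $0$ and $F_1'(0)\ne0$.

Thus $J,\partial J,\dots$ are convergent power series in $p$ and $I$. As $\rho$ is irrational, \eqref{eq:ade} is an identity between such series, and we may set $I=0$ in it. This replaces $\partial$ by $\partial_0=\frac{s}{1-s}\,r\frac{d}{dr}$ and $J$ by $\partial_0^2f_0/\partial_0f_0$. Here $f_0=p$ if $f=p$, and $f_0=I$ if $f=q$. Write
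\[
\log f_0=\beta_0\log r+\sum_{n\geq1}\beta_nr^n,\qquad \beta_n\in\mathbb F .
\]
The resulting equation holds for a set of parameters of positive measure, and hence over $\mathbb F$. Consequently, $\sum_{n\ge1}\beta_nr^n$ is differentially algebraic over $\mathbb F$.

\emph{Step 4: small divisors.} Apply Lemma \ref{lem:hurwitz}. Choose a closed disc in the real $(s,\rho)$-plane, with $\rho>0$, on which the generators of $\mathcal A$ have no poles and the leading coefficient of $\iota$ has no zeros. For large $n$, $\iota(n)$ has no zeros on this disc. After shrinking the disc to avoid the poles of finitely many $\beta_n$, \emph{no} $\beta_n$ has a pole on it. We obtain a contradiction by showing that, for all coprime positive integers $i\neq j$, the coefficient $\beta_n$ with $n=i+j$ has a pole along the line $\rho=j/i$.

In the recursion for $\zeta_\pm$, the divisor $i\rho-j$ first appears in degree $n+1$. It does so at the monomial $\eta_+^{i+1}\eta_-^j$ of $\zeta_+$ and at the monomial $\eta_+^i\eta_-^{j+1}$ of $\zeta_-$. Let $N_\pm(s)/(i\rho-j)$ be the polar parts of these two coefficients. By \eqref{eq:pert}, the terms $s\zeta_\pm^{(1)}$ of first order in $s$ satisfy
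\[
(D_0-\rho)\zeta^{(1)}_+=-\frac{\rho}{1+\rho}M,\qquad (D_0+1)\zeta_-^{(1)}=\frac{\rho}{1+\rho}M .
\]
Reading off the two coefficients of $M$ at $\rho=j/i$ gives
\[
N_+=\frac{C_0\,j}{i+1}\,s+O(s^2),\qquad N_-=\frac{C_0\,i}{j+1}\,s+O(s^2),\qquad C_0=-\frac{j}{in}\binom ni .
\]
The coefficients $A_{\pm,l}$ with $l<n$ have no pole along the line, and $A_{\pm,n}$ has the polar part $\gamma_+^i\gamma_-^jN_\pm/(i\rho-j)$. Up to the factor $\gamma_+^i\gamma_-^j/(i\rho-j)$, the polar part of $\beta_n$ is therefore
\begin{align*}
-\frac{N_-}{1-s}&=-\frac{C_0\,i}{j+1}\,s+O(s^2) &&\text{if } f=p,\\
N_++\Big(\rho-\frac{1+\rho}{1-s}\Big)N_-&=C_0\Big(\frac{j}{i+1}-\frac{i}{j+1}\Big)s+O(s^2) &&\text{if } f=q .
\end{align*}
Neither of these rational functions of $s$ vanishes identically. Since the lines $\rho=j/i$ are dense, this completes the proof.
\end{proof}

\begin{remark}
The parameters not covered by Theorem \ref{thm:bound} lie on countably many algebraic curves (for $R=1$) or surfaces (for general $R$). Some exception is necessary, as Theorem \ref{thm:explicit} shows. We do not know whether \eqref{eq:crit} is the only one for the boundaries, as it is for the value function.
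\end{remark}

\end{document}
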